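# A square-root law for reconstructing patients from high-dimensional Cox summary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract** One-shot integrative analysis of censored data asks each site for the Hessian and gradient information of its Cox partial likelihood at a local Lasso estimate. The procedure is regarded as privacy-preserving because no raw data leave the site. We determine how many patients these summaries disclose. Consider a site with $n$ patients and $p$ covariates, where $p/n$ is bounded away from one from above and $p$ is at most polynomial in $n$. Assume a well-conditioned sub-Gaussian design, a sparse model with a continuous risk score, and regular independent censoring. Let $m\to\infty$ be $o(\sqrt p)$ and polynomially smaller than $n$ divided by the sparsity. We prove that almost all of the $m$ lowest nonzero eigenvectors of the Hessian are aligned with the covariate vectors of distinct patients who left follow-up early. The average squared cosine is bounded away from zero, and it tends to one when $p/n\to\infty$. For Gaussian covariates, bounded sparsity and $p$ polynomially smaller than $n^2$, we prove a matching converse with no logarithmic gap: every list of $m\gg\sqrt p$ guesses, however computed, has vanishing average squared cosine. Finally, under bounded sparsity, a randomized summary prevents reconstruction of every patient and leaves the oracle-restricted estimator unchanged to first order.

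**Keywords** Cox model · Data reconstruction · Eigenvector localization · Integrative analysis · Privacy preservation

**Mathematics Subject Classification** 62N02 · 62H25 · 60B20 · 68P27

## 1 Introduction

Survival studies with genomic covariates often have more covariates than patients. Combining several studies increases power, but individual records usually cannot be transferred. Under the DataSHIELD principle (Wolfson et al. 2010), sites send summary statistics instead. Lu et al. (2015) and Duan et al. (2020) developed such methods for the low-dimensional Cox model. For high-dimensional heterogeneous data, Cai et al. (2022) proposed that each site send a Hessian and a gradient-based vector, evaluated at its local Lasso estimate. Ye et al. (2024) brought this design to the Cox model and used it to separate homogeneous from heterogeneous effects. Because the coefficients may differ across sites, the center receives each site's Hessian separately.

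The accuracy of these methods has been studied closely. Their privacy has rested on the observation that no record is transmitted. Yet privacy is the main reason to use them when $p$ is much larger than $n$, since the Hessian is then bigger than the data set. It is therefore important to know what the Hessian reveals.

Several kinds of leakage are known. Homer et al. (2008) showed that aggregates can reveal whether a person whose record is already known took part in a study. Wang et al. (2009) and Chen et al. (2022) recovered discrete data from second-order statistics by exploiting discreteness. Andreux et al. (2020) and Hu et al. (2024) pointed out that sums over successive risk sets can be differenced. Huth et al. (2023) reconstructed data by actively querying covariances with known vectors. None of these arguments reconstructs continuous records from one passively received matrix that is already summed over all risk sets. Hung and Yu (2025) studied differentially private Cox regression, which requires different messages.

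In this article, we show that the Cox summaries disclose individual patients and we find how many. This study makes three contributions. First, for regular sparse models with $p>n$, an eigendecomposition recovers patients one by one, with no auxiliary data and no knowledge of the covariate distribution. The recovery is asymptotically exact when $p/n\to\infty$. Second, for Gaussian designs with bounded sparsity and $n\ll p\le n^{2-2\epsilon_0}$, the number of patients that can be recovered has exact order $\sqrt p$. Third, under bounded sparsity, a simple randomization removes this disclosure at no first-order cost to the oracle-restricted estimator.

The closest mathematical work concerns principal components, with the roles of patients and covariates exchanged. For $p$ observations and polynomially decaying eigenvalues, Jirak and Wahl (2023) recover the $j$th eigenvector for $j$ up to $\sqrt p$, apart from logarithmic factors. Wahl (2022) proves a risk lower bound of order $\min(1,j^2/p)$. A related localization transition occurs in the Rosenzweig–Porter model (von Soosten and Warzel 2019). These results suggest the scale but do not apply here. Our weights depend on all covariates through the Lasso, and the risk sets couple the patients. Our converse must also show that the correlation vanishes for every procedure, including those that use the gradient.

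## 2 Methods

### 2.1 Summary statistics and disclosure

It suffices to consider one site. It holds $n$ independent copies $(T_i,\Delta_i,Z_i)$ of a follow-up time, a death indicator and a covariate vector in $\mathbb R^p$. The death time has hazard $\lambda_0(t)\exp(\eta_i)$, where $\eta_i=\beta^{\mathrm T}Z_i$ and $\beta$ has $s$ nonzero entries. The partial likelihood is unchanged by a common shift of the covariates, so we take $\mathbb EZ_i=0$. Let $\mathbf Z$ be the $n\times p$ design matrix.

For a coefficient vector $b$ and a death $d$, put
$$w_j=e^{b^{\mathrm T}Z_j},\qquad W_d=\sum_{j:T_j\ge T_d}w_j,\qquad \pi_{dj}=w_jI(T_j\ge T_d)/W_d .$$
Let $\bar Z_d$ and $V_d$ be the mean and covariance of the covariates under the weights $\pi_d$. The Cox–Snell residuals are $r_j=\sum_d\pi_{dj}$. The log partial likelihood $\ell$ satisfies
$$\nabla\ell(b)=\mathbf Z^{\mathrm T}(\Delta-r),\qquad nH(b):=-\nabla^2\ell(b)=\sum_dV_d=\mathbf Z^{\mathrm T}L\mathbf Z,\tag{1}$$
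where $L=\operatorname{diag}(r)-\sum_d\pi_d\pi_d^{\mathrm T}$.

In the method of Ye et al. (2024), the site computes a minimizer $\widehat b$ of $-\ell(b)/n+a\|b\|_1$ and sends
$$\widehat H=H(\widehat b),\qquad \widehat g=\widehat H\widehat b+\nabla\ell(\widehat b)/n.\tag{2}$$
The center uses the surrogate loss $Q(b)=b^{\mathrm T}\widehat Hb/2-\widehat g^{\mathrm T}b$. Unless stated otherwise, $r$ and $L$ are evaluated at $\widehat b$.

A reconstruction rule maps the summaries to unit vectors $u_1,\dots,u_m$, with $m\le n$. Its accuracy is
$$\mathcal R_m=\max_{i_1,\dots,i_m\text{ distinct}}\ \frac1m\sum_{k=1}^m\cos^2(u_k,Z_{i_k}).$$
If $\mathcal R_m\to1$, almost every listed vector is the whole covariate profile of a different patient, up to sign and scale. If $\mathcal R_m\to0$, the list carries substantial information about the direction of only $o(m)$ profiles.

### 2.2 Computational algorithm

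The rule that we analyze has two steps.

Step 1: Compute an orthonormal eigenbasis of $\widehat H$ and discard the eigenvectors with eigenvalue zero.

Step 2: Return the eigenvectors $\widehat u_1,\dots,\widehat u_m$ of the $m$ smallest remaining eigenvalues.

**Remark 2.1** The mechanism is easiest to see with $b=0$, no censoring, and patients numbered in order of death. Write $x^{\otimes2}=xx^{\mathrm T}$. The Helmert decomposition gives
$$nH(0)=\sum_{i<n}r_i\,\frac{n-i}{n-i+1}\,(Z_i-\bar Z_{i+1})^{\otimes2},\qquad r_i=\sum_{d\le i}\frac1{n-d+1}.$$
The $i$th early death has weight about $i/n$, so its relative distance from the neighboring weights is $1/i$. Different patients have cosines of order $p^{-1/2}$. The two quantities are comparable at $i\asymp\sqrt p$.

**Remark 2.2** Unequal weights are essential. In a linear model with Gaussian design and errors, the map $(\mathbf Z,y)\mapsto(O\mathbf Z,Oy)$, with $O$ orthogonal, preserves both the distribution and the summaries $(\mathbf Z^{\mathrm T}\mathbf Z,\mathbf Z^{\mathrm T}y)$. For any guess $u$, the direction of $\mathbf Zu$ is therefore uniform. For the well-conditioned designs considered here, this gives $\mathcal R_m=O_p(\log n/n)$ for every rule.

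### 2.3 Theoretical properties

Assumptions (A1)–(A4) are stated in the Appendix. They require a well-conditioned sub-Gaussian design with $(1+1/\kappa)n\le p\le n^\kappa$ for a fixed $\kappa$, a sparse model with a continuous risk score, regular independent censoring with a fixed end of study, and a Lasso penalty in the usual range. Throughout, $\epsilon_0>0$ is fixed.

Let $\mathcal P$ be the set of patients at risk at the first death. Only they enter (1). For $i\in\mathcal P$, let $A_i$ be $Z_i$ minus its projection on the affine hull of $\{Z_j:j\in\mathcal P,\ j\ne i\}$. This is the part of a patient's profile that the other patients do not explain.

**Theorem 2.1** (Reconstruction) *Suppose that (A1)–(A4) hold, $m\to\infty$, $m=o(\sqrt p)$ and $ms\le n^{1-\epsilon_0}$. For the rule of Sect. 2.2, there are distinct patients $i_1,\dots,i_m$ such that:*

(i) *$m^{-1}\sum_{k\le m}\cos^2(\widehat u_k,A_{i_k})\to1$ in probability.*

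(ii) *$\mathbb E\mathcal R_m\ge\max\{\kappa^{-4},\,1-Cn/p\}-o(1)$ for a constant $C$. If $Z_i\sim N(0,I_p)$, then $\mathcal R_m\ge1-n/p-o_p(1)$.*

(iii) *For any $K_n\to\infty$, all but $o_p(m)$ of these patients are among the first $K_nm$ to leave follow-up.*

If there is no censoring in an initial period, part (iii) also tells the center that almost all of the recovered patients died early. The next result shows that the order $\sqrt p$ cannot be improved.

**Theorem 2.2** (Converse) *Suppose that (A1)–(A4) hold, $Z_i\sim N(0,\Sigma)$, $s\le\kappa$ and $p\le n^{2-2\epsilon_0}$. If $m/\sqrt p\to\infty$, then $\mathcal R_m\to0$ in probability for every, possibly randomized, rule. This remains true if the rule is also given $\beta$, $\Sigma$, $\widehat b$, all outcomes $(T_i,\Delta_i)$, and the columns of $\mathbf Z$ in the supports of $\beta$ and $\widehat b$.*

**Corollary 2.1** (Square-root law) *Suppose that (A1)–(A4) hold with Gaussian covariates, $s\le\kappa$ and $n\ll p\le n^{2-2\epsilon_0}$. As $m\to\infty$,*
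$$\sup_{\text{rules}}\mathbb E\mathcal R_m\longrightarrow\begin{cases}1,& m/\sqrt p\to0,\\ 0,& m/\sqrt p\to\infty.\end{cases}$$

We now modify the summaries. Let $n_0=\lceil\sqrt n\rceil$. The site draws independent vectors $\zeta_1,\dots,\zeta_{n_0}\sim N(0,\widehat H+n^{-1/4}I)$ and $\zeta_0\sim N(0,I)$. It sends only
$$\widetilde H=\frac1{n_0}\sum_{k=1}^{n_0}\zeta_k^{\otimes2},\qquad \widetilde g=\widetilde H\widehat b+\frac1n\nabla\ell(\widehat b)+n^{-3/4}\zeta_0.\tag{3}$$
Let $\widetilde Q$ be the corresponding surrogate loss.

**Theorem 2.3** (Protection) *Suppose that (A1)–(A4) hold and $s\le\kappa$.*

(i) *For every rule based on (3), $\max_{k,i}\cos^2(u_k,Z_i)\to0$ in probability.*

(ii) *The entries of $\widetilde H-\widehat H$ are uniformly $o_p(1)$, and*
$$\sup_{\|b-\beta\|_1\le n^{-3/10}}\|\nabla\widetilde Q(b)-\nabla Q(b)\|_\infty=o_p(n^{-1/2}).$$
*On any coordinate set of bounded size containing the support of $\beta$, the minimizers of $\widetilde Q$ and $Q$ differ by $o_p(n^{-1/2})$.*

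**Remark 2.3** Random projection as a privacy device is due to Zhou et al. (2009) and Blocki et al. (2012). Bounding reconstruction by a change of measure follows Balle et al. (2022). Theorem 2.3 adapts these ideas to (2). Using the same $\widetilde H$ in both parts of (3) matters, because its error then multiplies only the small vector $b-\widehat b$.

All proofs are in the Appendix.

## 3 Examples

*Correlated expression data.* Let $Z_i\sim N(0,\Sigma)$, with $\|\beta\|_2$ and the eigenvalues of $\Sigma$ bounded away from zero and infinity. The design conditions in (A1) and (A2) hold with $v=\Sigma\beta/\beta^{\mathrm T}\Sigma\beta$. This includes the autoregressive covariates simulated by Ye et al. (2024). They take $p=400$ or $800$ and site sizes from 50 to 300, so $p>n$ at every site. Two of their three bladder cancer cohorts, with at most 165 and 93 patients, also have fewer patients than the 300 retained genes. Our results are asymptotic and do not give an error rate for those particular data.

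*Genotypes and one clinical variable.* Let $p-1$ coordinates be independent copies of a fixed, standardized, finitely supported variable. Let the last coordinate be independent of them, standardized and bounded, with bounded density and a coefficient bounded away from zero. The singular value condition follows from Rudelson and Vershynin (2009), and $v$ can be taken along the last coordinate. Suppose that $p/n\to\infty$ and the other conditions of Theorem 2.1 hold. For almost all $k\le m$, rounding one of $\pm\sqrt p\,\widehat u_k$ then recovers a fraction $1-o(1)$ of a patient's genotypes.

## 4 Discussion

Summing over risk sets does not hide the patients in a high-dimensional Cox Hessian. Early exits receive small, well-separated weights and appear as its lowest eigenvectors. In the Gaussian setting of Corollary 2.1, their number has order $\sqrt p$, and no method does better in order.

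Several questions remain. We do not describe the window $m\asymp\sqrt p$ or the case $p\le n$, and we do not claim that $1-n/p$ is optimal when $p\asymp n$. The converse uses Gaussianity, and discrete covariates may disclose more. Theorem 2.3 excludes reconstruction of whole profiles. It does not provide differential privacy or exclude membership inference. We have not carried out a numerical study.

## Appendix

### A.1 Assumptions and preliminary lemmas

The cumulative baseline hazard is assumed continuous and strictly increasing. The summaries depend only on the order of the times, so we rescale time to make $\lambda_0\equiv1$. Fix $\kappa\ge1$.

**(A1)** $(1+1/\kappa)n\le p\le n^\kappa$, $\operatorname{cov}(Z_i)\succeq I/\kappa$, and $\mathbb Ee^{u^{\mathrm T}Z_i}\le e^{\kappa\|u\|^2}$ for all $u$. With probability tending to one, all $n$ singular values of $\mathbf Z$ lie in $[\sqrt p/\kappa,\kappa\sqrt p]$.

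**(A2)** $s\le n^{1/4}$ and $\|\beta\|\le\kappa$. There is a vector $v$ with $\|v\|\le\kappa$ and $\beta^{\mathrm T}v=1$ such that, given $Z_i^\circ=Z_i-\eta_iv$, the variable $\eta_i$ has density at most $\kappa$.

**(A3)** The censoring time $T^c$ is independent of the covariates and the death time. For some $\tau\in[1/\kappa,\kappa]$, we have $T^c\le\tau$ and $\mathbb P(T^c=\tau)\ge1/\kappa$. Also $\mathbb P(T^c\le t)\le\kappa t$ for all $t\ge0$.

**(A4)** $C_0\sqrt{\log p/n}\le a\le n^{-1/3}$, where $C_0=C_0(\kappa)$ is sufficiently large.

Here $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C$ depend only on $\kappa$ and $\epsilon_0$ unless stated otherwise. Factors $n^{o(1)}$ are deterministic, and $n$ is large.

Let $J(t)=\{j:T_j\min(1,e^{\eta_j})\le t\}$. Since $\mathbb P(T_j\le t\mid Z_j)\le(\kappa+e^{\eta_j})t$,
$$\mathbb P(j\in J(t)\mid Z_j)\le Ct\,e^{|\eta_j|}.\tag{4}$$
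Given $(T_i,\Delta_i)$, the law of $Z_i$ has density
$$c_i^{-1}\exp(\Delta_i\eta_i-T_ie^{\eta_i}),\qquad c\le c_i\le C,\tag{5}$$
with respect to its marginal law.

Let $\ell^{(i)}$ be the log partial likelihood without patient $i$. Let $b^{(i)}$ minimize $-\ell^{(i)}(b)/n+a\|b\|_1$, chosen as a function of the other patients. The first lemma uses standard Lasso arguments (Bickel et al. 2009; Huang et al. 2013).

**Lemma A.1** *On an event $\mathcal G_0$ of probability at least $1-n^{-2}$, the following hold for all $i$.*

(a) *$\|Z_i\|_\infty+e^{|\eta_i|}\le n^{o(1)}$.*

(b) *$\widehat b$ and $b^{(i)}$ have at most $Cs$ nonzero entries and lie in the ball $\|b-\beta\|_1\le Csa$. In this ball, $w_j\asymp e^{\eta_j}$. Every $W_d$, and the total weight of $\{j:T_j=\tau\}$, is of order $n$, with or without patient $i$.*

(c) *In the same ball, $\|\nabla\ell(b)-\nabla\ell^{(i)}(b)\|_\infty\le n^{o(1)}$. Moreover, $\|\widehat b-b^{(i)}\|_1\le sn^{-1+o(1)}$.*

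*Proof* Part (a) follows from sub-Gaussian tails.

Consider $n^{-1}\sum_je^{\eta_j}\{(1,Z_j^{\mathrm T})^{\mathrm T}\}^{\otimes2}$, with and without the factor $I(T_j=\tau)$. Both means have eigenvalues in $[c,C]$. For the lower bound, restrict to $|\eta_j|\le C'$, where $\mathbb P(T_j=\tau\mid Z_j)\ge c$. By Cauchy–Schwarz and the fourth-moment bound, this restriction loses at most half of any second moment when $C'$ is large.

The entries of the summands have bounded moments of every order. Rosenthal's inequality and a union bound put all entries within $n^{-1/3}$ of their means, with probability $1-O(n^{-3})$. The number of deaths is of order $n$ with at least this probability. Now
$$u^{\mathrm T}V_du=\min_y\sum_j\pi_{dj}(u^{\mathrm T}Z_j-y)^2.\tag{6}$$
Hence, whenever $\max_j|(b-\beta)^{\mathrm T}Z_j|\le1$, the weight bounds in (b) hold and
$$c\|u\|^2-Cn^{-1/3}\|u\|_1^2\le u^{\mathrm T}H(b)u\le C\|u\|^2+Cn^{-1/3}\|u\|_1^2.\tag{7}$$
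By (a), the same is true after deleting any patient.

Given the covariates, coordinate $k$ of $\nabla\ell(\beta)$ is the terminal value of a counting-process martingale. Its jumps are at most $n^{o(1)}$, and its predictable variation is at most $\tau\sum_je^{\eta_j}Z_{jk}^2\le Cn$. Bernstein's inequality bounds the tail at $x$ by $2\exp\{-x^2/(2V+2Bx)\}$ for jumps at most $B$ and variation at most $V$ (van de Geer 1995). Thus $\|\nabla\ell(\beta)\|_\infty\le na/2$, and likewise for all $\ell^{(i)}$, with probability $1-O(n^{-3})$.

Suppose the Lasso objective at $\beta+u$ is no larger than at $\beta$. Convexity and the score bound give $\|u\|_1\le4\sqrt s\|u\|$. If also $\max_j|u^{\mathrm T}Z_j|\le1$, then (7) gives $\|u\|\le C\sqrt s\,a$ and $\|u\|_1\le Csa$, so $\max_j|u^{\mathrm T}Z_j|=o(1)$. The sublevel set is convex, so these bounds hold on all of it.

Suppose $\widehat b$ has at least $q=\lceil C's\rceil$ nonzero entries, and let $z$ be its sign vector on $q$ of them. The optimality conditions, Cauchy–Schwarz and (7) give
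$$aq/2\le z^{\mathrm T}\{\nabla\ell(\widehat b)-\nabla\ell(\beta)\}/n\le Ca\sqrt{qs}.$$
This is false for large $C'$. The same argument applies to $b^{(i)}$, proving (b).

Let $\bar Z_d^-$ be the risk-set mean without patient $i$. The first bound in (c) follows from
$$\nabla\ell-\nabla\ell^{(i)}=\Delta_i(Z_i-\bar Z_i)-\sum_{d\ne i}\pi_{di}(Z_i-\bar Z_d^-).$$
For $u=\widehat b-b^{(i)}$, (7) and monotonicity of the subdifferential of $\|\cdot\|_1$ give
$$cn\|u\|_1^2/s\le u^{\mathrm T}\{\nabla\ell(b^{(i)})-\nabla\ell(\widehat b)\}\le u^{\mathrm T}\{\nabla\ell(b^{(i)})-\nabla\ell^{(i)}(b^{(i)})\}\le n^{o(1)}\|u\|_1.\qquad\square$$

**Lemma A.2** *Let $t_0\to0$ with $nt_0\to\infty$. On $\mathcal G_0$, outside an event of probability $Ce^{-cnt_0}$, the following hold.*

(a) *For $t\ge t_0$, $|J(t)|\le Cnt$. For $t_0\le t\le\tau$, at least $cnt$ deaths have $T_j\in[t/2,t]$ and $|\eta_j|\le C$.*

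(b) *$r_j\asymp e^{\eta_j}T_j$ if $T_j\ge t_0$, and $r_j\le Ce^{\eta_j}t_0$ otherwise. For $t\ge t_0$, $r_j\ge ct$ outside $J(t)$, and $\#\{j:r_j\le t\}\le Cnt$.*

(c) *Restrict $L$ and $R=\operatorname{diag}(r)$ to $\mathcal P$. There is a matrix $L'$ with $R/2\preceq L'\preceq R$, $\operatorname{rank}(L'-L)\le C$ and $\log\det R-\log\det L'\le C$.*

*Proof* Part (a) follows from (4), (A3) and Chernoff bounds on a geometric grid of values of $t$. Part (b) follows because $r_j$ is comparable to $e^{\eta_j}/n$ times the number of deaths up to $T_j$.

For (c), write $L=R^{1/2}(I-\Gamma)R^{1/2}$. Then $0\preceq\Gamma\preceq I$ and
$$\operatorname{tr}\Gamma=\sum_{j\in\mathcal P}\frac{\sum_d\pi_{dj}^2}{\sum_d\pi_{dj}}\le\sum_j\max_d\pi_{dj}\le C.$$
Define $L'$ by replacing the eigenvalues of $\Gamma$ above $1/2$ by zero. Both the rank difference and the log-determinant difference are at most $2\operatorname{tr}\Gamma$. $\square$

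We next isolate one patient $i$. Evaluate all weights at $b^{(i)}$. Keep every death time, but remove $i$ from the risk sets, obtaining $W_d^-$, $\bar Z_d^-$ and $V_d^-$. Define
$$S=\sum_dV_d^-,\qquad r_j^{(i)}=w_j\sum_{d:T_d\le T_j}\frac1{W_d^-},\qquad \rho=r_i^{(i)}.$$
Let $\bar z$ be the average of the $\bar Z_d^-$ over $T_d\le T_i$, with weights $1/W_d^-$, and set $\bar z=0$ if there is no such death. The objects $S$, $\bar z$ and $r_j^{(i)}$, $j\ne i$, are functions of the other patients and $(T_i,\Delta_i)$.

Let $\mathcal F_i$ be generated by the other patients and $(T_i,\Delta_i,Z_i^\circ)$. For $i\in\mathcal P$,
$$\log\rho=\alpha_i+(v^{\mathrm T}b^{(i)})\,\eta_i,\tag{8}$$
where $\alpha_i$ and the slope are $\mathcal F_i$-measurable. On $\mathcal G_0$, the slope is $1+O(n^{-1/12})$. On the event of Lemma A.2, $\alpha_i=\log T_i+O(1)$ whenever $T_i\ge t_0$.

**Lemma A.3** *There is $\epsilon_n=sn^{-1+o(1)}$ such that, on $\mathcal G_0$ and for all $i,j$, $e^{-\epsilon_n}r_j^{(i)}\le r_j\le e^{\epsilon_n}r_j^{(i)}$ and*
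$$e^{-\epsilon_n}\widetilde S\preceq n\widehat H\preceq e^{\epsilon_n}\widetilde S,\qquad \widetilde S=S+\rho(Z_i-\bar z)^{\otimes2}.$$

*Proof* By Lemma A.1(c) and (6), replacing $\widehat b$ by $b^{(i)}$ changes all weights and all forms $V_d$ by factors $\exp(\pm sn^{-1+o(1)})$.

Now work at $b^{(i)}$, and put $c_d=w_iI(T_i\ge T_d)/W_d^-\le n^{-1+o(1)}$. Then $W_d=(1+c_d)W_d^-$, which proves the first claim. Also,
$$V_d=\frac{V_d^-}{1+c_d}+\frac{c_d}{(1+c_d)^2}(Z_i-\bar Z_d^-)^{\otimes2},$$
and
$$\sum_dc_d(Z_i-\bar Z_d^-)^{\otimes2}=\rho(Z_i-\bar z)^{\otimes2}+\sum_dc_d(\bar Z_d^--\bar z)^{\otimes2}.$$
The last sum can only increase if $\bar z$ is replaced by the weighted mean $z_\tau$ of $\{j\ne i:T_j=\tau\}$. That set carries a fixed fraction of every risk set's weight. Jensen's inequality gives $(\bar Z_d^--z_\tau)^{\otimes2}\preceq CV_d^-$, so the sum is at most $n^{-1+o(1)}S$. $\square$

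### A.2 Proof of Theorem 2.1

Call a positive eigenvalue *$\gamma$-isolated* if it is simple and no other eigenvalue lies within a factor $e^\gamma$ of it. The next lemma is standard relative perturbation theory (Demmel and Veselić 1992; Eisenstat and Ipsen 1995).

**Lemma A.4** *Let $S\succeq0$ have a $\gamma$-isolated eigenvalue with eigenvector $u$, where $\gamma\le1$. Suppose that $e^{-\epsilon}S\preceq S'\preceq e^\epsilon S$, or that $S'=D^{\mathrm T}SD$ with $\|D-I\|\le\epsilon$. If $\epsilon\le c\gamma$, then $S'$ has a $\gamma/2$-isolated eigenvalue whose eigenvector $u'$ satisfies $\sin(u,u')\le C\epsilon/\gamma$.*

*Proof* By the min–max principle, ordered eigenvalues change by factors $e^{O(\epsilon)}$. Let $(\lambda',u')$ be the corresponding unit eigenpair of $S'$, and $(\mu,\phi)$ any other unit eigenpair of $S$.

In the first case, work on the common range. The matrix $F=S^{-1/2}S'^{1/2}$ has singular values in $[e^{-\epsilon/2},e^{\epsilon/2}]$, so $\|F-F^{-\mathrm T}\|\le C\epsilon$. Moreover,
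$$(\lambda'-\mu)\phi^{\mathrm T}u'=\sqrt{\lambda'\mu}\;\phi^{\mathrm T}(F-F^{-\mathrm T})u'.$$
In the second case,
$$(\mu-\lambda')\phi^{\mathrm T}u'=\lambda'\phi^{\mathrm T}(D^{-\mathrm T}-I)u'-\mu\,\phi^{\mathrm T}(D-I)u'.$$
In both cases, use $|\mu-\lambda'|\ge c\gamma\max(\mu,\lambda')$, square, and sum over $\phi$. $\square$

The following lemma avoids logarithmic losses by averaging over one patient's weight. The averaging identity is that of Simon and Wolff (1986).

**Lemma A.5** *Given $M\ge1$ and $\epsilon\in(0,1)$, there is $\delta_0>0$ with the following property. Let $S\succeq0$ have nonzero orthonormal eigenpairs $(\mu_k,\phi_k)$, with $\#\{k:\mu_k\le y\}\le Mmy$ for all $y\ge1$. Let $x=x_0+\sum_k\xi_k\phi_k$, where $x_0\in\ker S$ and $\|x_0\|=1$. Suppose that*
$$\delta:=m\gamma+\sum_k\xi_k^2\left\{\frac m{(1+\mu_k)^2}+\frac1{1+\mu_k}\right\}\le\delta_0 .$$
*Then, for all $\rho\in[1/M,M]$ outside a set of measure $\epsilon$, the matrix $S+\rho x^{\otimes2}$ has a $\gamma$-isolated eigenvalue whose eigenvector is within angle $\epsilon$ of $x_0$.*

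*Proof* Omitting terms with $\xi_k=0$, put
$$\Phi(\lambda)=\frac1\lambda+\sum_k\frac{\xi_k^2}{\lambda-\mu_k},\qquad \psi(\lambda)=\sum_k\frac{\xi_k^2\lambda^2}{(\lambda-\mu_k)^2}.$$
Each root of $\Phi(\lambda)=1/\rho$ is a positive eigenvalue, with eigenvector $x_0/\lambda+\sum_k\xi_k\phi_k/(\lambda-\mu_k)$. Its angle with $x_0$ has squared tangent $\psi(\lambda)$.

These eigenvectors span the cyclic subspace of $x$, which contains $x_0$. The weights $1/(1+\psi(\lambda))$ therefore form a probability measure $\nu_\rho$ on the roots. Since $|\Phi'|=(1+\psi)/\lambda^2$, a change of variables on each branch gives
$$\int_0^\infty\nu_\rho(B)\,\frac{d\rho}{\rho^2}\le\int_B\frac{d\lambda}{\lambda^2}\qquad\text{for Borel }B\subset(0,\infty).\tag{9}$$

Fix $K>1$ and discard four sets of roots.

1. The set $\lambda>K$ contributes $1/K$ to the right side of (9).

2. Consider $\lambda\in[1/K,K]$ with $\psi(\lambda)>\epsilon^2$. Since $\int_{\mathbb R}\min(1,\xi^2/y^2)\,dy=4|\xi|$, this set contributes at most
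$$C_{K,\epsilon}\Big(\sum_{\mu_k\le2K}|\xi_k|+\sum_{\mu_k>2K}\xi_k^2/\mu_k^2\Big)\le C_{K,\epsilon,M}\sqrt\delta .$$
The last step is Cauchy–Schwarz.

3. The points of $[1/K,K]$ within a factor $e^\gamma$ of some $\mu_k$ contribute at most $C_{K,M}\,m\gamma$.

4. For $z=1/K$, the Sherman–Morrison formula gives
$$\nu_\rho((0,z])\le2z\,x_0^{\mathrm T}(S+\rho x^{\otimes2}+z)^{-1}x_0\le\frac{2z}\rho+2\sum_k\frac{z\,\xi_k^2}{\mu_k+z}\le\frac{2M}K+2\delta .$$

Choose $K$ large and then $\delta_0$ small. The discarded mass, integrated over $\rho\in[1/M,M]$, is then below $\epsilon$. Outside a set of measure $\epsilon$, some root remains. It has the required angle, and it is $\gamma$-isolated by interlacing. $\square$

*Proof of Theorem 2.1* Let $\mathcal G$ be the intersection of $\mathcal G_0$, the singular value event in (A1), and the event of Lemma A.2 with $t_0=\sqrt m/n$. Then $\mathbb P(\mathcal G)\to1$.

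*Step 1: counting eigenvalues.* On $\mathcal G$, the ordered nonzero eigenvalues of $n\widehat H$ are within factors $\kappa^{\pm2}$ of those of $pL$. Put $\lambda_*=pm/n$. By Lemma A.2(b,c), at most $Cmy$ of them are below $y\lambda_*$, for $y\ge1$.

By Lemma A.2(a,b), at least $m+1$ patients in $\mathcal P$ have $r_j\le Cm/n$. On $\mathcal P$, the matrix $L\preceq R$ has a one-dimensional kernel. So the $m$th nonzero eigenvalue of $n\widehat H$ is at most $C\lambda_*$.

The vector $A_i$ is a combination of rows of $\mathbf Z$ with coefficient one on $Z_i$. Hence $\sqrt p/\kappa\le\|A_i\|\le2\kappa\sqrt p$.

*Step 2: most early patients give eigenvectors.* For $i\in\mathcal P$, let $\theta_i$ be the minimum of $\sin^2(\widehat u_k,A_i)$ over all eigenvectors retained in Step 1 of the algorithm. We claim that, for fixed $K$,
$$\sum_{i\in\mathcal P\cap J(Km/n)}\theta_i=o_p(m).\tag{10}$$
By (4), patients with very large $|\eta_i|$ or very small $nT_i/m$ contribute an arbitrarily small multiple of $m$ in expectation. It therefore suffices to prove, for fixed $K'$ and $\epsilon$, that
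$$\mathbb P\big(\mathcal G,\ |\eta_i|\le K',\ 1/K'\le nT_i/m\le K',\ \theta_i>\epsilon\big)=o(m/n).\tag{11}$$
Constants in this step may depend on $K'$. By (5), at the cost of a constant factor we may draw $Z_i$ from its marginal law, independently of $(T_i,\Delta_i)$ and the other patients. The restriction on $T_i$ has probability $O(m/n)$, and we condition on it.

Let $x=Z_i^\circ-\bar z$, and let $x_0$ be its projection on $\ker S$. The range of $S$ is spanned by the differences of covariate vectors in $\mathcal P\setminus\{i\}$. On the event in (11), we therefore have
$$\|x_0-A_i\|\le C,\qquad \|x_0\|^2\asymp p,\qquad \rho\asymp m/n,\qquad \|\bar z\|^2\le pn^{-1+o(1)}.\tag{12}$$
The last bound holds because $\bar z$ averages rows of $\mathbf Z$ with weights at most $n^{-1+o(1)}$.

Since $\widetilde S$ has rank one more than $S$, interlacing and Lemma A.3 transfer the counting bound of Step 1 to $S$. We apply Lemma A.5 to $S/\lambda_*$, $x/\|x_0\|$ and the weight $\rho\|x_0\|^2/\lambda_*$. Choose $\gamma$ with
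$$p^{-1/2}+\epsilon_n\ll\gamma\ll1/m,$$
which is possible under the conditions on $m$.

The eigenvectors $\phi_k$ of $S$ are independent of $Z_i$, so $(\phi_k^{\mathrm T}Z_i^\circ)^2$ has conditional mean at most $C$. For the rescaled eigenvalues, the counting bound gives $\sum_k(1+\mu_k)^{-2}\le Cm$ and $\sum_k(1+\mu_k)^{-1}\le Cm\log n$. Consider the $\mathcal F_i$-measurable event on which the counting bound and the bounds on $\|x_0\|$ and $\|\bar z\|$ hold. The expectation of $\delta$ over this event is at most
$$m\gamma+C(m^2+m\log n)/p+mn^{-1+o(1)}=o(1).$$
By (8), $\log\rho$ has conditional density at most $2\kappa$ given $\mathcal F_i$ whenever the slope is at least $1/2$. Lemma A.5 now shows that, apart from conditional probability $o(1)$, the matrix $S+\rho x^{\otimes2}$ has a $\gamma$-isolated eigenvector at angle $o(1)$ from $x_0$.

Set $D^{\mathrm T}=I+\eta_ivx_0^{\mathrm T}/\|x_0\|^2$. This map fixes the range of $S$ and sends $x$ to $Z_i-\bar z$. Thus $\widetilde S=D^{\mathrm T}(S+\rho x^{\otimes2})D$, with $\|D-I\|\le C/\sqrt p$. Two applications of Lemma A.4 transfer the eigenvector to $\widetilde S$ and then to $n\widehat H$. By (12), this proves (11).

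*Step 3: most low eigenvectors come from patients.* Let $J=\mathcal P\cap J(Km/n)$ and fix $\epsilon<1/2$. Call $\widehat u_k$, $k\le m$, *matched* if $\sin^2(\widehat u_k,A_i)\le\epsilon$ for some $i\in J$. By orthogonality, different eigenvectors match different patients.

Let $\mathcal W$ be the span of the unmatched eigenvectors. Let $\mathcal W'\subset\mathcal W$ be the subspace on which $(L'-L)\mathbf Z_{\mathcal P}u=0$. Its codimension in $\mathcal W$ is at most $C$.

Take a unit vector $u\in\mathcal W'$ and put $y=\mathbf Z_{\mathcal P}u$. Then $y^{\mathrm T}Ry\le2y^{\mathrm T}Ly\le C\lambda_*$, so $\|y_{\mathcal P\setminus J}\|^2\le Cp/K$. As $u$ lies in the range of $\widehat H$, we can write $u=\mathbf Z_{\mathcal P}^{\mathrm T}f$ with $\sum_jf_j=0$. Here
$$\|f\|\le\kappa/\sqrt p,\qquad f^{\mathrm T}y=1,\qquad f_i=A_i^{\mathrm T}u/\|A_i\|^2 .$$
For a large constant $K$, it follows that $f_J^{\mathrm T}y_J\ge1/2$. Hence $\|f_J\|\ge1/(2\kappa\sqrt p)$, and $\sum_{i\in J}\cos^2(u,A_i)\ge1/(4\kappa^4)$.

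The squared projection of $A_i/\|A_i\|$ on $\mathcal W$ is at most $\theta_i$ if $\theta_i\le\epsilon$. It is at most $1\le\theta_i/\epsilon$ otherwise. Summing over an orthonormal basis of $\mathcal W'$ and using (10),
$$\dim\mathcal W\le C+4\kappa^4\epsilon^{-1}\sum_{i\in J}\theta_i=o_p(m).$$
Let $\epsilon\to0$ slowly, and assign the unmatched vectors to unused patients in $\mathcal P$. This proves (i).

*Step 4: conclusion.* Let $P_0$ project on $\ker S$. Then $A_i=P_0(Z_i-z)$, where $z$ is the plain average over $\mathcal P\setminus\{i\}$, and $\|z\|\le C\sqrt{p/n}$. Let $\Pi_i$ project on the span of all other covariate vectors. Uniformly on $\mathcal G$,
$$\cos^2(A_i,Z_i)=\frac{\|P_0Z_i\|^2}{\|Z_i\|^2}+o(1)\ge\frac{\|(I-\Pi_i)Z_i\|^2}{\|Z_i\|^2}-o(1).$$
The last ratio is at least $\kappa^{-4}$. Since $\Pi_i$ is independent of patient $i$, (4) gives $\mathbb E\sum_{i\in J}\|\Pi_iZ_i\|^2\le Cmn$. These two facts prove the first part of (ii). For standard normal covariates, the ratio has the $\mathrm{Beta}((p-n+1)/2,(n-1)/2)$ law. It equals $1-n/p+o_p(1)$ uniformly in $i$, proving the second part.

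By (4), only $o_p(m)$ members of $J$ have $T_i>\sqrt{K_n}\,m/n$. By Lemma A.2(a), at most $C\sqrt{K_n}\,m$ patients leave by that time. This proves (iii). $\square$

### A.3 Proof of Theorem 2.2

A *$K$-grouping* of $L$ is a collection of disjoint groups $B$ of positive eigenvalues such that
$$k_B\ge K\max(1,p\,\delta_B^2).$$
Here $k_B$ is the size of $B$ and $\delta_B$ is the range of its log eigenvalues. Let $N_1$ be the number of groups. Let $N_0$ be the number of ungrouped eigenvalues, including zeros.

**Lemma A.6** *Under the conditions of Theorem 2.2, for each large fixed $K$ there is a $K$-grouping, determined by $L$ alone, with $N_1\le C\sqrt p$ always and $N_0=O_p(\sqrt p)$.*

*Proof* Take $v=\Sigma\beta/\beta^{\mathrm T}\Sigma\beta$. Then $\eta_i$ is normal with variance in $[c,C]$ and is independent of $Z_i^\circ$.

Put $l_-=\lfloor\log(\sqrt p/n)\rfloor$ and $t_0=\min(1,\tau)e^{l_-}/2$. Let $\mathcal G_1$ be the event of Lemma A.2 intersected with $\{\max_je^{\eta_j}T_j\le3\log n\}$. Each $e^{\eta_j}T_j$ is at most a standard exponential variable, so $\mathbb P(\mathcal G_1^c)\le1/n$. On $\mathcal G_1$, at most $C\sqrt p$ eigenvalues of $L$ are below $e^{l_-}$. None exceeds $e^{l_+}$, where $l_+=\lceil\log(C\log n)\rceil$.

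For integers $l_-\le l\le l_+$ and a large constant $C_1$, define
$$\omega_l=\max\{1,\ np^{-1/2}\exp(l-C_1e^l)\}.$$
Then
$$\sum_l\omega_l^{-1/3}\le C.\tag{13}$$
Indeed, $\omega_l\ge ce^{l-l_-}$ for $l\le0$. For positive $l$ with $C_1e^l\le(\epsilon_0/2)\log n$, we have $\omega_l\ge n^{\epsilon_0/2}$. Only boundedly many values of $l$ remain.

Divide $[l,l+1)$ into equal windows of length $h_l$, between $10\omega_l^{1/3}/\sqrt p$ and $20\omega_l^{1/3}/\sqrt p$. Set $k_l=400K\omega_l^{2/3}$. A window containing at least $k_l$ log eigenvalues defines a group. Call the other windows *poor*. This is a $K$-grouping, and (13) gives $N_1\le C\sqrt p$. It remains to show that the sum of $k_l$ over poor windows is $O_p(\sqrt p)$.

Call a window *thin* if its middle third contains at most $3k_l$ of the numbers $\log r_j$. We claim that each window satisfies
$$\mathbb P(\text{thin},\ \mathcal G_1)\le Ck_l\,\omega_l^{-4/3}.\tag{14}$$
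This is trivial if $\omega_l=1$. Otherwise, let $I_1\supset I_2\supset I_3\supset I_4$ be intervals concentric with the window, of lengths $h_l/3$, $h_l/4$, $h_l/5$ and $h_l/6$. Let $\mathcal B_i\in\mathcal F_i$ be the event that $I_2$ contains at most $3k_l$ of the numbers $\log r_j^{(i)}$, $j\ne i$.

We have $\epsilon_n=o(p^{-1/2})$. By Lemma A.3, on $\mathcal G_1$ thinness implies every $\mathcal B_i$. Also on $\mathcal G_1$, if $\mathcal B_i$ holds and $\log r_i^{(i)}\in I_4$, then $\log r_i$ is one of at most $3k_l+1$ log residuals in $I_3$. Therefore
$$\mathbb E\sum_iI(\mathcal B_i)\,\mathbb P(\log r_i^{(i)}\in I_4\mid\mathcal F_i)\le3k_l+1+n\,\mathbb P(\mathcal G_1^c)\le3k_l+2.\tag{15}$$

We bound the conditional probabilities from below on $\mathcal G_1$, using (5) and (8).

- For $l\le0$, at least $cne^l$ patients have $T_i\in[\tau e^l/2,\tau e^l]$. For each, landing in $I_4$ requires $\eta_i$ to lie in a bounded interval of length at least $ch_l$. The probability is at least $ch_l$.
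- For $l>0$, at least $cn$ patients have $T_i\in[\tau/2,\tau]$. For each, the required values are $\eta_i=l+O(1)$. The probability is at least $ch_l\exp(-Ce^l)$.

For large $C_1$, the probabilities sum in both cases to at least $ch_ln\exp(l-C_1e^l)\ge c\,\omega_l^{4/3}$. Together with (15), this proves (14). The expected sum of $k_l$ over thin windows, on $\mathcal G_1$, is thus at most
$$C\sum_lh_l^{-1}k_l^2\,\omega_l^{-4/3}\le CK^2\sqrt p\sum_l\omega_l^{-1/3}\le CK^2\sqrt p .$$

Finally, pair the ordered eigenvalues of $L'$ with the ordered positive residuals. By Lemma A.2(c), the log differences are nonnegative and sum to at most $C$. So at most $C\sqrt p$ of them exceed $p^{-1/2}$. A poor window contains fewer than $k_l+C\le2k_l$ log eigenvalues of $L'$. If it is not thin, its middle third must contain more than $k_l$ residuals from these exceptional pairs. The sum of $k_l$ over such windows is at most $C\sqrt p$. $\square$

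We next show that rotations within groups hide almost all patients. Group invariance is also the starting point of Wahl (2022).

**Lemma A.7** *Fix $q$ and $\epsilon\in(0,1)$, and let $K$ be large. Let $L\succeq0$ be a fixed $n\times n$ matrix with a $K$-grouping, and let $U$ be a fixed $n\times q$ matrix. Let $\mathbf X$ be an $n\times p'$ standard normal matrix, with $n\le p'\le p$. There are a $\sigma$-field $\mathcal H\supseteq\sigma(\mathbf X^{\mathrm T}L\mathbf X,U^{\mathrm T}\mathbf X)$ and an $\mathcal H$-measurable index set $\mathcal D$ such that:*

(a) *$|\mathcal D|\le16\epsilon^{-2}\{N_0+(q+2)N_1+\sqrt p\}$, except with probability $e^{-\sqrt p}$.*

(b) *For every $\mathcal H$-measurable $u$, with $x=\mathbf Xu$,*
$$\mathbb E\big[\#\{i\notin\mathcal D:|x_i|>\epsilon\|x\|\}\mid\mathcal H\big]\le\varrho_K,$$
*where $\varrho_K$ depends only on $K$ and $\epsilon$, and tends to zero as $K\to\infty$.*

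*Proof* For a group $B$, let $E_B$ contain its orthonormal eigenvectors. Write its diagonal eigenvalue matrix as $\lambda_BD_B$, with $I\preceq D_B\preceq e^{\delta_B}I$. Note that $\delta_B\le K^{-1/2}$, because $k_B\le p$.

Put $Y_B=D_B^{1/2}E_B^{\mathrm T}\mathbf X$. Let $\mathcal V_B\subset\mathbb R^{k_B}$ be the orthogonal complement of the columns of $D_B^{-1/2}E_B^{\mathrm T}U$. Its dimension is at least $k_B-q\ge k_B/2$. The orthogonal group of $\mathcal V_B$ acts on $Y_B$ from the left and preserves both $\mathbf X^{\mathrm T}L\mathbf X$ and $U^{\mathrm T}\mathbf X$. Let $\mathcal H$ be generated by the orbits of all $Y_B$ and by the components of $\mathbf X$ along the ungrouped eigenvectors.

Call $B$ *bad* if $\|Y_BY_B^{\mathrm T}-p'I\|>C\sqrt{k_Bp}$, and *good* otherwise. This is determined by $\mathcal H$. The singular values of a $k\times p'$ standard normal matrix lie within $\sqrt k+t$ of $\sqrt{p'}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001). Since $p\delta_B\le\sqrt{k_Bp}$, the groups are bad independently, with probabilities at most $2e^{-k_B}$. Hence
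$$\mathbb E\exp\Big(\sum_{B\text{ bad}}k_B\Big)\le3^{N_1}.$$

Let $\mathcal X$ be the orthogonal complement of $\bigoplus_{B\text{ good}}E_B\mathcal V_B$. Its dimension is at most $N_0+qN_1+\sum_{B\text{ bad}}k_B$. Let $\mathcal D$ consist of those $i$ whose coordinate vector $\mathbf e_i$ has projection on $\mathcal X$ longer than $\epsilon/4$. Then $|\mathcal D|\le16\epsilon^{-2}\dim\mathcal X$, and Markov's inequality gives (a).

Now condition on $\mathcal H$. We may write $Y_B=O_BY_B^0$, where $Y_B^0$ represents the orbit and the $O_B$ are independent. Put $G_B=Y_B^0Y_B^{0\mathrm T}-p'I$. The density of $O_B$ with respect to Haar measure is proportional to
$$\exp\big\{-\tfrac12\operatorname{tr}[(D_B^{-1}-I)\,OG_BO^{\mathrm T}]\big\}.$$
Multiplying $O$ on the left by a reflection changes $OG_BO^{\mathrm T}$ by a matrix of rank at most two and norm at most $2\|G_B\|$. For a good group, the log density therefore changes by at most
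$$2\delta_B\|G_B\|\le\vartheta k_B,\qquad \vartheta=C/\sqrt K .$$

Any two points of a sphere are exchanged by a reflection. So, for a unit vector $z\in\mathcal V_B$, the density of $O_Bz$ relative to the uniform law is at most $e^{\vartheta k_B}$. Under the uniform law in dimension $k$, a coordinate exceeds $t$ in absolute value with probability at most $2e^{-kt^2/2}$. Thus, for fixed $z,z'\in\mathcal V_B$,
$$\mathbb P\big(|z'^{\mathrm T}O_Bz|>\sqrt{8\vartheta}\,\|z\|\|z'\|\ \big|\ \mathcal H\big)\le2e^{-\vartheta k_B}.\tag{16}$$

Obtain $y$ from $x$ by multiplying its coordinates in each group by $D_B^{1/2}$. Then $\|y-x\|\le CK^{-1/2}\|x\|$. The norm of $y$ is $\mathcal H$-measurable, and we may assume $\|y\|=1$. For large $K$, $|x_i|>\epsilon\|x\|$ implies $|y_i|>3\epsilon/4$. We have
$$y=y_{\mathcal X}+\sum_{B\text{ good}}E_BO_Bz_B,$$
where $y_{\mathcal X}$ is the projection on $\mathcal X$, and the $z_B\in\mathcal V_B$ are fixed with $\sum_B\|z_B\|^2\le1$.

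Let $z_{Bi}$ be the projection of $E_B^{\mathrm T}\mathbf e_i$ on $\mathcal V_B$. Let $\chi_{Bi}$ indicate the event in (16) for the pair $(z_B,z_{Bi})$, and put $\Xi_i=\sum_B\|z_B\|\|z_{Bi}\|\chi_{Bi}$. By Cauchy–Schwarz, $\sum_B\|z_B\|\|z_{Bi}\|\le1$. Therefore, for $i\notin\mathcal D$,
$$|y_i|\le\epsilon/4+\sqrt{8\vartheta}+\Xi_i,\qquad \mathbb E(\Xi_i\mid\mathcal H)\le2e^{-\vartheta K}.$$
Independence across groups and $\sum_i\|z_{Bi}\|^2\le k_B$ give
$$\sum_i\operatorname{var}(\Xi_i\mid\mathcal H)\le\sum_B2\|z_B\|^2k_Be^{-\vartheta k_B}\le2\sup_{k\ge K}ke^{-\vartheta k}.$$
The right side tends to zero as $K\to\infty$. For large $K$, $|y_i|>3\epsilon/4$ forces $\Xi_i$ to exceed its mean by $\epsilon/4$. Chebyshev's inequality, summed over $i$, proves (b). $\square$

*Proof of Theorem 2.2* We condition on any randomization of the rule. It remains to handle the dependence of $L$ on the covariates.

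By Lemma A.1, on $\mathcal G_0$ the union of the supports of $\beta$ and $\widehat b$ has size at most a constant $q_0$. Fix a set $\mathcal A\supseteq\operatorname{supp}\beta$ of size at most $q_0$. Gaussian regression gives
$$\mathbf Z_{\mathcal A^c}=\mathbf Z_{\mathcal A}F_1+\mathbf XF_2,$$
where $F_1,F_2$ are deterministic with bounded norms. The matrix $\mathbf X$ is standard normal and independent of $\mathcal F_{\mathcal A}=\sigma(\mathbf Z_{\mathcal A},T,\Delta)$.

Let $b_{\mathcal A}$ be the Lasso solution restricted to $\mathcal A$. This vector, its residuals $r$, its matrix $L$ and the grouping of Lemma A.6 are all $\mathcal F_{\mathcal A}$-measurable. Apply Lemma A.7 given $\mathcal F_{\mathcal A}$, with
$$U=(\Delta-r,\ L\mathbf Z_{\mathcal A}).$$
By (1), the full gradient and Hessian at $b_{\mathcal A}$ are measurable with respect to $\mathcal F_{\mathcal A}\vee\mathcal H$.

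Let $\mathcal E_{\mathcal A}$ be the event that $b_{\mathcal A}$ satisfies the unrestricted optimality conditions, that $\mathcal A=\operatorname{supp}\beta\cup\operatorname{supp}b_{\mathcal A}$, and that $|\mathcal P|>2q_0$. This event belongs to $\mathcal F_{\mathcal A}\vee\mathcal H$. When $|\mathcal P|>2q_0$, the function $\ell$ is almost surely strictly concave on every set of $2q_0$ coordinates. The events $\mathcal E_{\mathcal A}$ are therefore almost surely disjoint. On $\mathcal G_0$, one of them occurs with $b_{\mathcal A}=\widehat b$.

For each $\mathcal A$, run the rule on the inputs computed from $b_{\mathcal A}$. For a unit guess $u$, write $\mathbf Zu=\mathbf Z_{\mathcal A}u'+x$, where $x=\mathbf Xu''$ and $\|u'\|\le C$. On $\mathcal G_0$ and the singular value event, the entries of $\mathbf Z_{\mathcal A}u'$ are at most $n^{o(1)}$, and $\|x\|\le C\sqrt p$. Thus $\cos^2(u,Z_i)\ge\epsilon'$ implies $|x_i|>\epsilon\|x\|$, with $\epsilon=c\sqrt{\epsilon'}$.

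There are at most $(p+1)^{q_0}$ sets $\mathcal A$. So Lemma A.7(a) holds for all of them with probability tending to one. By Lemma A.6, the realized set $\mathcal D$ has size $O_p(\sqrt p)$.

Multiply the bound in Lemma A.7(b) by $I(\mathcal E_{\mathcal A})$, take expectations, and sum over $\mathcal A$ and the $m$ guesses. On the good events, the expected number of patients outside $\mathcal D$ having squared cosine at least $\epsilon'$ with some guess is at most $m\varrho_K$. Since $\sqrt p=o(m)$ and $\mathcal R_m\le1$,
$$\limsup_n\mathbb E\mathcal R_m\le\epsilon'+\varrho_K .$$
Let $K\to\infty$ and then $\epsilon'\to0$. $\square$

Corollary 2.1 follows from Theorems 2.1(ii) and 2.2.

### A.4 Proof of Theorem 2.3

On $\mathcal G_0$, the entries of $\widehat H$ are bounded, by (7). Except with conditional probability $o(1/n)$, Gaussian tail bounds put every entry of $\widetilde H-\widehat H$ below $n^{-1/4+o(1)}$ in absolute value, and give $\|\zeta_0\|_\infty\le n^{o(1)}$. Now
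$$\nabla\widetilde Q(b)-\nabla Q(b)=(\widetilde H-\widehat H)(b-\widehat b)-n^{-3/4}\zeta_0 .$$
On the stated ball, this is at most $n^{-11/20+o(1)}$ in supremum norm.

On a bounded coordinate set, both Hessians have eigenvalues at least $c$, by (7). Also $\|\nabla Q(\beta)\|_\infty\le Ca$. The restricted minimizer of $Q$ therefore lies in the ball, and the two minimizers differ by $o_p(n^{-1/2})$. This proves (ii).

For (i), we may reveal $\zeta_1,\dots,\zeta_{n_0}$ to the rule. Fix a patient $i$ and put
$$\Omega=\widehat H+n^{-1/4}I,\qquad \Omega'=e^{-\epsilon_n}S/n+n^{-1/4}I,$$
taking $S=0$ if some $W_d^-$ vanishes. Define a reference release by drawing the $\zeta_k$ from $N(0,\Omega')$ and replacing $(\widehat b,\nabla\ell(\widehat b))$ in (3) by $(b^{(i)},\nabla\ell^{(i)}(b^{(i)}))$.

The reference release is independent of $Z_i$ given $(T_i,\Delta_i)$. By (5), Cauchy–Schwarz and (A1), any unit guess $u$ computed from it satisfies
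$$\mathbb P(|u^{\mathrm T}Z_i|\ge\epsilon\sqrt p)\le Ce^{-c\epsilon^2p}.\tag{17}$$

We compare the two releases for fixed data in $\mathcal G_0$. Lemma A.3 gives $\Omega'\preceq\Omega$ and $\operatorname{tr}(\Omega-\Omega')\le pn^{-1+o(1)}$. The log likelihood ratio of the $\zeta_k$ is at most
$$\tfrac12\sum_{k=1}^{n_0}\zeta_k^{\mathrm T}(\Omega'^{-1}-\Omega^{-1})\zeta_k .$$
This is a nonnegative Gaussian quadratic form with mean at most $n_0n^{1/4}\operatorname{tr}(\Omega-\Omega')\le pn^{-1/4+o(1)}$. It exceeds $\log^2n$ times its mean with probability $o(1/n)$.

Given the $\zeta_k$, and on the event that the entries of $\widetilde H$ are bounded, Lemma A.1(c) shows that the two means of $\widetilde g$ differ by at most $n^{-1+o(1)}$ in each coordinate. The log likelihood ratio of $\widetilde g$ is then normal, with mean and variance at most $pn^{-1/2+o(1)}$.

The total log likelihood ratio is therefore at most a deterministic $o(p)$, except with probability $o(1/n)$. By (17) and a union bound over patients and guesses,
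$$\mathbb P\Big(\max_{k,i}|u_k^{\mathrm T}Z_i|\ge\epsilon\sqrt p\Big)\le\mathbb P(\mathcal G_0^c)+o(1)+Cn^2e^{o(p)-c\epsilon^2p}\to0 .$$
Since $\min_i\|Z_i\|\ge\sqrt p/\kappa$ with probability tending to one, (i) follows. $\square$
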